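# Diagonal Bundle Methods for Convex Minimization: How Fast May the Approximation Steepen?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A diagonal method approaches a closed convex function $f$ on a Hilbert space through finite convex functions $f^k$, with one oracle call on each. Assuming pointwise and Mosco convergence, we ask how fast the steepness $L_k$ of $f^k$ (for instance its Lipschitz constant) may grow if a proximal point of an unknown translate of $f$ is to be found. For $f$ bounded below, the answer is governed by the least codimension $d$ of a ball contained in $\operatorname{dom} f$. If $d=0$, any growth is allowed. If $0<d<\infty$ and $f$ is not constant on the affine hull of its domain, the critical growth for deterministic methods is $\beta_d^{k/d}$, where $\beta_d\in[e/(e-1),2]$ depends only on $d$. If $d=\infty$, a convergent method exists if and only if $\sum L_k^{-2}=\infty$. The positive statements are obtained with a bundle method completed by search steps, and they apply to exterior and exponential penalties.

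**Keywords:** Convex minimization, bundle method, diagonalization, Mosco convergence, penalty, lower bounds.

## 1. Introduction

The convergence theory of bundle methods [5, 6] deals with finite convex functions. A constrained problem enters this theory through finite approximations $f^k$, which become steeper as they become more accurate. Bahraoui [2] proposed to run a bundle method while replacing the approximation at every iteration. He proved convergence theorems for an approximate diagonal prox method, but the bundle method analysed in [2] keeps the function fixed. This leaves the basic question open: if the approximation changes at every oracle call, null steps included, when can the limit problem still be solved?

The aim of this work is to answer that question for all methods which see $f^k$ through one value and one subgradient. The basic task is to compute a proximal point of the limit. We assume that $f^k\to f$ pointwise and in the sense of Mosco. We measure the steepness of $f^k$ by a nondecreasing sequence $L_k$, for which Lipschitz constants may be taken. We call *defect* of $f$ the least codimension $d$ of a ball contained in $\operatorname{dom}f$. Theorem 6.4 shows that, for the translates of any given $f$ bounded below, there are three regimes.

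- If $d=0$, the growth of $L_k$ is irrelevant.
- If $0<d<\infty$, and $f$ is not constant on the affine hull of its domain, the critical growth for deterministic methods is $\beta_d^{k/d}$. Here $\beta_d\in[e/(e-1),2]$ is the optimal contraction constant of cutting strategies in $\mathbb R^d$, and $\beta_1=2$.
- If $d=\infty$, the exact condition is $\sum L_k^{-2}=\infty$, even for randomized methods.

In particular, none of these functions has a threshold between square root growth and exponential growth. One bundle method, which knows neither $f$, $d$ nor $L_k$, covers the first and third regimes, and the second up to the base $3/2$. A variant which knows the direction of the affine hull of the domain reaches every base below $\beta_d$. Some change to the classical method is necessary: with the exponential penalty and parameter $r_k=k$, its null steps can converge to an infeasible point although Slater's condition holds.

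The diagonal prox methods of [1, 2, 10] assume that a proximal subproblem is solved, exactly or approximately, before the approximation changes. Solodov's bundle method [17] changes a penalty weight after each descent step, and the recent explicit methods of [4] rely on a splitting into smooth and proximable terms. The theory of inexact oracles [14] concerns a finite limit function. Two of the sufficient conditions have natural antecedents. Polyak's normalized steps [15] are insensitive to the size of subgradients, and $\sum L_k^{-2}=\infty$ is what makes the usual step size conditions $\sum t_k=\infty$, $\sum t_k^2L_k^2<\infty$ compatible. To our knowledge the classification is new, and in particular so are the lower bounds for each individual $f$. Throughout, only oracle calls are counted.

Section 2 gives the setting and an anchored form of the diagonal prox method. Section 3 contains two lemmas on cuts. Section 4 presents the approximation of a proximal point, on which the bundle method of Section 5 is built. Section 6 proves the lower bounds and the classification.

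## 2. An Anchored Diagonal Version of the Prox Method

Let $X$ be a real Hilbert space with closed unit ball $B$. For a closed subspace $Y$, let $B_Y:=B\cap Y$ and let $\Pi_Y$ be the orthogonal projection onto $Y$. Let $f\in\Gamma_0(X)$, the set of proper closed convex functions on $X$.

An *approximation* of $f$ is a sequence $\{f^k\}$ of finite continuous convex functions such that

$$f^k(z)\to f(z)\quad\text{for all } z\in X, \tag{1}$$

$$f(z)\le\liminf_n f^{k_n}(z_n)\quad\text{whenever } z_n\rightharpoonup z \text{ and } k_n\to\infty. \tag{2}$$

In the whole paper $1\le L_1\le L_2\le\cdots$. The approximation has *steepness* $\{L_k\}$ if for every $R$ there is a constant $C_R$ such that

$$\|g\|\le C_RL_k\,\bigl(1+f^k(y)^+\bigr)\quad\text{for all } k,\ \|y\|\le R,\ g\in\partial f^k(y). \tag{3}$$

The *defect* $d(f)$ is the least codimension of a closed subspace $Y$ such that $z_0+\rho B_Y\subset\operatorname{dom}f$ for some $z_0\in X$ and $\rho>0$. We set $d(f)=\infty$ if no such subspace has finite codimension.

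**Remark 2.1.** Conditions (1) and (2) mean pointwise and Mosco convergence. They hold when $f^k$ increases to $f$, because each $f^k$ is weakly lower semicontinuous. Condition (3) holds when $f^k$ is $L_k$-Lipschitz. The defect is $0$ when $\operatorname{dom}f$ has interior points. It is infinite for the Dirichlet integral on $L^2(0,1)$ and for the indicator of the positive cone of that space (see Lemma 6.1 (i)).

We recall a standard consequence of Mosco convergence.

**Lemma 2.2.** *For every approximation there is $C$ such that $f^k(y)\ge -C(1+\|y\|)$ for all $k$ and $y$.*

*Proof.* Fix $z\in\operatorname{dom}f$. If the claim fails, there are $k_n$ and $y_n$ with $f^{k_n}(y_n)<-n^2(1+\|y_n-z\|)$. Each $f^k$ has a continuous affine minorant, so $k_n\to\infty$. The points
$$z_n:=z+\frac{y_n-z}{n(1+\|y_n-z\|)}$$
tend to $z$. By convexity, $f^{k_n}(z_n)\le\sup_kf^k(z)^+-n$, which contradicts (2). □

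Fix $x\in X$, reals $\lambda_n>0$ and $\epsilon_n\ge0$, and integers $j_n\ge k_n\to\infty$. Put $h^n:=\sup_{k\ge k_n}f^k$. We consider sequences $\{x_n\}$ which satisfy

$$f^{j_n}(x_n)+\frac{\|x_n-x\|^2}{2\lambda_n}\le h^n(z)+\frac{\|z-x\|^2}{2\lambda_n}+\epsilon_n\quad\text{for all } z\in X. \tag{4}$$

**Theorem 2.3.** *Let $\{f^k\}$ be an approximation of $f$, let $\epsilon_n\to0$, and assume (4).*

*(i). If $\lambda_n=\lambda$ for all $n$, then $x_n\to\operatorname{prox}_{\lambda f}x$ strongly.*

*(ii). If $\lambda_n\to\infty$, then $\limsup f^{j_n}(x_n)\le\inf f$ and every weak cluster point of $\{x_n\}$ minimizes $f$. If also $\inf f\le\liminf_k(\inf f^k)$, then $f^{j_n}(x_n)\to\inf f$.*

*(iii). Suppose that $\operatorname{Argmin}f\ne\emptyset$. Let $\bar x$ be the projection of $x$ onto this set, and let $\theta_n:=h^n(\bar x)-\inf_{k\ge k_n}(\inf f^k)$. If $\lambda_n\to\infty$ and $\lambda_n(\theta_n+\epsilon_n)\to0$, then $x_n\to\bar x$ strongly.*

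*Proof.* By (1), $h^n\to f$ pointwise.

(i). Let $q:=\|\cdot-x\|^2/(2\lambda)$ and $\bar y:=\operatorname{prox}_{\lambda f}x$. From (4),
$$\limsup\,[f^{j_n}(x_n)+q(x_n)]\le f(\bar y)+q(\bar y).$$
By Lemma 2.2, $\{x_n\}$ is bounded. By (2), its weak cluster points minimize $f+q$, so $x_n\rightharpoonup\bar y$. Using (2) again, we get $\limsup q(x_n)\le q(\bar y)$, and the convergence is strong.

(ii). Drop the quadratic term on the left of (4), and pass to the limit for each fixed $z\in\operatorname{dom}f$. This gives the first assertion. The second follows from (2), and the third is immediate.

(iii). With $z=\bar x$, (4) gives $\|x_n-x\|^2\le\|\bar x-x\|^2+2\lambda_n(\theta_n+\epsilon_n)$. By (ii), the only possible weak cluster point is $\bar x$. The same inequality then gives strong convergence. □

## 3. Two Ways of Cutting a Convex Set

A *cutting strategy* of length $n$ in $\mathbb R^d$ chooses points $\xi_1,\dots,\xi_n$. After each choice it receives a unit vector $u_i$, and each point is a function of the previous answers. The *residual set* is
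$$\{\xi:\ \|\xi\|\le1,\ \langle u_i,\xi-\xi_i\rangle\le0\ \text{ for } i=1,\dots,n\}.$$
Let $\nu_n$ be the infimum over strategies of the supremum over answers of the inradius of this set. The empty set has inradius $0$.

We use Grünbaum's inequality in the following form [12]: for a log-concave probability density, every half-space containing the centre of gravity has probability at least $1/e$.

**Lemma 3.1.** *The limit $\beta_d:=\lim_n\nu_n^{-d/n}$ exists, and $\nu_n\le\beta_d^{-n/d}$ for all $n$. Moreover $e/(e-1)\le\beta_d\le2$ and $\beta_1=2$.*

*Proof.* An answer along a coordinate axis, with a suitable sign, preserves one half of any given box with edges parallel to the axes. Starting from the inscribed cube, we obtain $\nu_{md}\ge2^{-m}/\sqrt d$. Hence all $\nu_n$ are positive.

Consider a strategy of length $n+m$. The first $n$ answers can leave a ball of radius arbitrarily close to $\nu_n$. After rescaling this ball, the continuation is a strategy of length $m$. Thus $\nu_{n+m}\ge\nu_n\nu_m$, and Fekete's lemma gives $\lim\nu_n^{1/n}=\sup\nu_n^{1/n}$.

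Choosing centres of gravity gives $\nu_n^d\le(1-1/e)^n$. For $d=1$, choosing midpoints gives $\nu_n\le2^{-n}$. □

The second way of cutting works in $X$ itself. Fix $x\in X$ and $\sigma>0$, and let $P$ be a finite intersection of closed half-spaces. Take a finite dimensional subspace $E$ containing their normals, and a standard Gaussian vector $\xi$ in $E$. Set
$$\gamma_\sigma(P):=\Pr(x+\sigma\xi\in P),\qquad \operatorname{cg}_\sigma(P):=\mathbb E\,[\,x+\sigma\xi\mid x+\sigma\xi\in P\,],$$
the latter when $\gamma_\sigma(P)>0$. Neither quantity depends on $E$.

Let $\omega(t)$ be the standard Gaussian measure of $[-t,t]$. Šidák's inequality [16] states that centred jointly Gaussian variables $\zeta_1,\dots,\zeta_n$ satisfy
$$\Pr(|\zeta_i|\le t_i \text{ for all } i)\ge\prod_i\Pr(|\zeta_i|\le t_i).$$

**Lemma 3.2.** *Let $P$ be an intersection of $n$ closed half-spaces.*

*(i). If $\gamma_\sigma(P)>0$ and $H$ is a closed half-space with $\operatorname{cg}_\sigma(P)$ on its boundary, then $0<\gamma_\sigma(P\cap H)\le(1-1/e)\gamma_\sigma(P)$.*

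*(ii). If $P\supset z+\rho B_Y+\delta B$, where $0<\delta\le\rho$ and $Y$ is a closed subspace of finite codimension $d$, then*
$$\gamma_\sigma(P)\ge e^{-\|z-x\|^2/(2\sigma^2)}\,(\delta/\rho)^d\,\omega(\rho/\sigma)^n.$$

*Proof.* (i). Apply Grünbaum's inequality to the conditioned Gaussian density, on both sides of the boundary of $H$.

(ii). Let $u_1,\dots,u_n$ be the normals, and let $E$ also contain $Y^\perp$ and $z-x$. The operator $S:=\Pi_Y+(\delta/\rho)\Pi_{Y^\perp}$ is a self-adjoint contraction. It maps $E$ onto $E$, with determinant $(\delta/\rho)^d$. Since $z+\rho SB\subset P$, we have $z+D\subset P$, where
$$D:=\{w\in E:\ |\langle u_i,w\rangle|\le\rho\|Su_i\|\ \text{ for all } i\}.$$
As $D=-D$, averaging the Gaussian density at $z-x\pm w$ gives
$$\gamma_\sigma(P)\ge e^{-\|z-x\|^2/(2\sigma^2)}\Pr(\sigma\xi\in D).$$
The change of variables $w=Sw'$, with $\|Sw'\|\le\|w'\|$, gives
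$$\Pr(\sigma\xi\in D)\ge(\delta/\rho)^d\Pr\bigl(\sigma|\langle Su_i,\xi\rangle|\le\rho\|Su_i\|\ \text{ for all } i\bigr).$$
Šidák's inequality concludes the proof. □

**Remark 3.3.** Cutting through centres of gravity goes back to Levin and Newman (see [13]). Centres of log-concave measures are used in the same spirit in learning theory [7]. The use of Šidák's inequality for polyhedra with few faces follows Gluskin [9]. Gladin [8] adapts a cutting plane method to an unknown subspace close to which the subgradients lie. No such subspace is needed below.

## 4. Diagonal Approximation of $\operatorname{prox}_{\lambda f}x$

Let $\{f^k\}$ be an approximation of $f$. Fix $x\in X$, $\lambda>0$, $\epsilon>0$ and an integer $s\ge2$. Put $q:=\|\cdot-x\|^2/(2\lambda)$ and $K_i:=(2s)^i$ for $i\ge0$. The indices $K_i<k\le2K_i$ are called *proximal*. The indices $2K_i<k\le K_{i+1}$ form the $i$-th *search block*, whose length is $(1-1/s)K_{i+1}$.

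For $k=1,2,\dots$:

1. Take $y_1:=x$. If $k$ is proximal, take $y_k:=p_{k-1}$. In a search block, use one of the rules below.
2. Obtain $f^k(y_k)$ and some $g_k\in\partial f^k(y_k)$. Put $F_k:=f^k(y_k)+q(y_k)$ and $G_k:=g_k+(y_k-x)/\lambda$.
3. Compute
$$\varphi^k:=\max_{j\le k}\{f^j(y_j)+\langle g_j,\cdot-y_j\rangle\},\quad p_k:=\operatorname{prox}_{\lambda\varphi^k}x,\quad v_k:=\varphi^k(p_k)+q(p_k).$$
4. If $F_j\le v_k+\epsilon$ for some $j\le k$, **stop** and return $(j,y_j)$.

The proximal steps are the null steps of [2, 5] with all cuts kept. The test is of the type used in [11].

**Gaussian rule.** At the start of a block of length $n$, put $P:=X$ and $\sigma:=n^{-1/4}$. At each index $k$ of the block take $y_k:=\operatorname{cg}_\sigma(P)$. After the call, replace $P$ by $P\cap\{z:\langle G_k,z-y_k\rangle\le0\}$.

**Plane rule.** This rule serves only to reach the exact constant $\beta_d$. It supposes that $0<d(f)<\infty$ and that a subspace $Y$ realizing the defect is known. Put $W:=Y^\perp$. List the finitely supported rational sequences as $\mu^0,\mu^1,\dots$, each occurring infinitely often. In the $i$-th block, of length $n$, put
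$$b_i:=x+\sum_{j\le2K_i}\mu^i_jg_j.$$
Take a cutting strategy of length $n$ in $W$ whose residual sets never contain a ball of radius $2\nu_n$. When it proposes $\xi$, take $y_k:=b_i+n\xi$. Answer it with $\Pi_WG_k$ normalized, or with any unit vector of $W$ if $\Pi_WG_k=0$.

The function $\Phi_k:=\varphi^k+q$ satisfies, for all $z\in X$,

$$\Phi_k(z)\ge v_k+\frac{\|z-p_k\|^2}{2\lambda}, \tag{5}$$

$$\Phi_k(z)\ge F_j+\langle G_j,z-y_j\rangle\qquad(j\le k). \tag{6}$$

If $G_k=0$, then (6) gives $v_k\ge F_k$ and the procedure stops. Hence, by Lemma 3.2 (i), the Gaussian rule is well defined.

**Proposition 4.1.** *Let $d:=d(f)$. The procedure stops after finitely many calls in each of the following cases. In (ii)–(iv), the approximation is assumed to have steepness $\{L_k\}$.*

*(i). $d=0$, with the Gaussian rule.*

*(ii). $\sum L_k^{-2}=\infty$, with any rule.*

*(iii). $0<d<\infty$ and $\limsup L_k^{d/k}<\bigl(e/(e-1)\bigr)^{1-1/s}$, with the Gaussian rule.*

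*(iv). $0<d<\infty$ and $\limsup L_k^{d/k}<\beta_d^{\,1-1/s}$, with the plane rule.*

*The pair returned satisfies $f^j(y_j)+q(y_j)\le\sup_kf^k(z)+q(z)+\epsilon$ for all $z\in X$.*

*Proof.* Put $h:=\sup_kf^k$. This function is closed and convex, and it is finite on $\operatorname{dom}f$ by (1). The last assertion follows from $\varphi^k\le h$.

Suppose that the procedure never stops, so that

$$F_j>v_k+\epsilon\qquad(j\le k). \tag{7}$$

The sequence $\{v_k\}$ is nondecreasing and bounded above by $\inf(h+q)$. For $l\ge k$ we have $v_l\ge\Phi_k(p_l)$, so (5) gives

$$\|p_l-p_k\|^2\le2\lambda(v_l-v_k). \tag{8}$$

Thus $\{p_k\}$ converges strongly and $\sum\|p_k-p_{k-1}\|^2<\infty$.

*Case (ii).* Let $k$ be proximal, and put $\alpha_k:=F_k-v_k>\epsilon$. Taking $j=k$ and $z=p_k$ in (6), we get
$$\alpha_k\le\|G_k\|\,\|p_k-p_{k-1}\|.$$
The points $y_k=p_{k-1}$ are bounded, and $f^k(y_k)\le\alpha_k+\sup_lv_l$. Since $\alpha_k>\epsilon$, (3) yields $\|G_k\|\le C'L_k\alpha_k$, with $C'$ independent of $k$. Therefore $\|p_k-p_{k-1}\|\ge1/(C'L_k)$.

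Summing the squares over the proximal indices gives $\sum_iK_iL_{2K_i}^{-2}<\infty$. But
$$\sum_{2K_i\le k<2K_{i+1}}L_k^{-2}\le4sK_iL_{2K_i}^{-2}.$$
Hence $\sum L_k^{-2}<\infty$, a contradiction.

*A set which survives all cuts.* From now on $d<\infty$. Let $Y$ and $z_0$ realize the defect. A closed convex function on a Banach space is continuous on the interior of its domain. So there are $\rho\in\,]0,1]$ and $M_0\ge0$ such that $h\le M_0$ on $z_0+2\rho B_Y$.

If $d=0$, put $\delta_k:=\rho$. Otherwise put $\delta_k:=\rho/(2CL_k)$, where $C\ge1$ is a constant in (3) for the radius $\|z_0\|+2$. We claim that
$$f^j\le2M_0+1\quad\text{on}\quad Z_k:=z_0+\rho B_Y+\delta_kB\qquad(j\le k).$$
This is clear if $d=0$. Otherwise take $z\in z_0+\rho B_Y$, $\|w\|\le\delta_k$ and $g\in\partial f^j(z+w)$. Then
$$f^j(z+w)\le f^j(z)+\langle g,w\rangle\le M_0+\tfrac12\bigl(1+f^j(z+w)^+\bigr),$$
which proves the claim.

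Consequently $\Phi_k\le M$ on $Z_k$, for some $M\ge v_1+1$ independent of $k$. Put
$$t:=\frac{\min(\epsilon,1)}{M-v_1},\qquad z_k:=(1-t)p_k+tz_0.$$
On $(1-t)p_k+tZ_k$, convexity gives $\Phi_k\le v_k+t(M-v_k)\le v_k+\epsilon$. With (6) and (7), we obtain

$$z_k+t\rho B_Y+t\delta_kB\ \subset\ Q_k:=\{z:\ \langle G_j,z-y_j\rangle<0\ \text{ for all } j\le k\}. \tag{9}$$

*Cases (i) and (iii).* Let $R$ be a bound for $\|z_k-x\|$. Let $k$ be the last index of a search block, whose length is then $n=(1-1/s)k$. The final polyhedron $P$ of this block contains $Q_k$. Comparing the two estimates of Lemma 3.2, we find

$$n\log\frac e{e-1}\le\frac{R^2\sqrt n}{2}+d\log\frac\rho{\delta_k}-n\log\omega(t\rho n^{1/4}). \tag{10}$$

The first and last terms on the right are $o(n)$. For $d=0$ this is impossible. For $d>0$ it gives $\limsup L_k^{d/k}\ge(e/(e-1))^{1-1/s}$, contrary to the hypothesis.

*Case (iv).* Let $V$ be the closed span of $W$ and of all the $g_j$. Since $(x-p_k)/\lambda$ is a convex combination of the $g_j$, all the vectors $y_j-x$ and $G_j$ lie in $V$. Hence $Q_k+V^\perp=Q_k$.

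Consider the points $u=b+w+v$, where $b-x$ is a finite rational combination of the $g_j$, $w\in W$ and $v\in V^\perp$. They are dense in $X$. As $\{z_k\}$ converges, we can fix one of them with $\|u-z_k\|\le t\rho$ for all large $k$. The points $z_k+\Pi_Y(u-z_k)$ are bounded and belong to $u+W$. Using (9) and subtracting $v$, we obtain bounded $w_k\in W$ such that
$$b+w_k+t\delta_kB_W\subset Q_k\quad\text{for all large } k.$$

We have $b_i=b$ for infinitely many blocks. Take a late one, with length $n$ and last index $k$. The strict inequalities defining $Q_k$ show that $\Pi_WG_j\ne0$ throughout this block. They also show that the ball $(w_k+t\delta_kB_W)/n$ lies in the residual set. Therefore
$$t\delta_k<2n\nu_n\le2n\beta_d^{-n/d}.$$
This gives $\limsup L_k^{d/k}\ge\beta_d^{\,1-1/s}$, a contradiction. □

**Remark 4.2.** For $d<\infty$, the Gaussian rule comes with an explicit bound. Inequality (10) holds at the end of every block completed without stopping. By (5) with $z=z_0$, its constant $R$ can be chosen independent of $\epsilon$. Since $\log\frac e{e-1}>0.45$ and $-\log\omega(2)<0.05$, the procedure stops at the latest in the first block whose length $n$ and last index $k$ satisfy
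$$n\ge\max\{100R^4,\ 16(t\rho)^{-4},\ 3d\log(\rho/\delta_k)\}.$$
For $\epsilon\le1$ the right side is $O(\epsilon^{-4}+d\log L_k)$. The dimension of $X$ does not appear.

## 5. General Diagonal Bundle Method

Fix $x\in X$, an integer $s\ge2$, a search rule, reals $\lambda_n>0$, and reals $\epsilon_n>0$ tending to $0$. Put $k_1:=1$.

For $n=1,2,\dots$:

1. Run the procedure of Section 4, with data $x,\lambda_n,\epsilon_n$, on the sequence $f^{k_n},f^{k_n+1},\dots$
2. Let $x_n$ be the point returned, and let $f^{j_n}$ be the function which was called there.
3. Choose any $k_{n+1}$ larger than all the indices used so far.

Each function $f^k$ is called at most once.

**Theorem 5.1.** *Let $\{f^k\}$ be an approximation of $f\in\Gamma_0(X)$. In each case of Proposition 4.1, the sequence $\{x_n\}$ is well defined and satisfies (4), so Theorem 2.3 applies. In particular, $x_n\to\operatorname{prox}_{\lambda f}x$ strongly if $\lambda_n=\lambda$.*

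*Proof.* The hypotheses of Proposition 4.1 are preserved when finitely many initial terms are deleted. Its last assertion is then (4). □

Since $(e/(e-1))^{9/10}>3/2$, the Gaussian rule with $s=10$ allows $L_k=O((3/2)^{k/d})$ when $0<d<\infty$.

Consider now a feasible program
$$\min f_0(y)\quad\text{subject to}\quad c_i(y)\le0\ \ (1\le i\le m),\qquad Ay=a_0.$$
The functions $f_0,c_i$ are convex and Lipschitz on bounded sets, and $A$ is a bounded linear map into a Hilbert space. Let $f$ be $f_0$ plus the indicator of the feasible set, and put $c_0:=\|A\cdot-a_0\|$. For $1\le r_k\uparrow\infty$, the exterior and exponential penalties are

$$f^k:=f_0+r_k\sum_{i=0}^m(c_i^+)^p\quad(p\ge1),\qquad f^k:=f_0+\sum_{i=0}^m\frac{e^{r_kc_i}-1}{r_k}. \tag{11}$$

For the exponential penalty we set $p:=1$.

**Corollary 5.2.** *With the Gaussian rule and $s=10$, Theorem 5.1 applies to both penalties in each of the following cases.*

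*(i). There is no equality constraint, Slater's condition holds, and the growth of $r_k$ is arbitrary.*

*(ii). $A$ has finite rank $d\ge1$, some feasible point satisfies $c_i<0$ for all $i\ge1$, and $r_k=O((3/2)^{pk/d})$.*

*(iii). $\sum r_k^{-2/p}=\infty$, with no constraint qualification.*

*Proof.* Both sequences increase to $f$. The defect is $0$ in (i) and $d$ in (ii). The chain rule and the relations
$$r\tau^{p-1}\le r^{1/p}(1+r\tau^p)\quad(\tau\ge0),\qquad e^{r\tau}=1+r\,\frac{e^{r\tau}-1}{r}$$
give (3) with $L_k=r_k^{1/p}$. □

The next result shows that the search steps cannot be omitted.

**Proposition 5.3.** *Suppose that $\sum r_k^{-2}<\infty$. There is a convex Lipschitz function $c$ on $\ell^2$, taking negative values, with the following property. Apply the classical null steps*
$$\varphi^0:=-1,\quad y_k:=\operatorname{prox}_{\varphi^{k-1}}0,\quad\varphi^k:=\max\{\varphi^{k-1},\,f^k(y_k)+\langle g_k,\cdot-y_k\rangle\}$$
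*to $f^k:=(e^{r_kc}-1)/r_k$. For suitable $g_k\in\partial f^k(y_k)$, the sequence $\{y_k\}$ converges strongly to a point where $c\ge1$.*

*Proof.* Let $e_0,e_1,\dots$ be the canonical basis, and set
$$T:=2\Bigl(\sum r_k^{-2}\Bigr)^{1/2},\qquad c(y):=2T+1-\inf_{j\ge1}\langle e_0+e_j,y\rangle.$$
Then $c((2T+2)e_0)<0$. Recursively, let $t_k$ be the root of $t=\sum_{j<k}(b_j-t)^+$, and put
$$A_k:=e^{r_k(2T+1-t_k)},\qquad b_k:=t_k+\frac1{r_k}+\frac{1-1/r_k}{A_k}.$$
We have $0=t_1\le t_2\le\cdots$. We show by induction that
$$t_k\le T,\qquad y_k=\sum_{j<k}(b_j-t_k)^+(e_0+e_j).$$

This holds for $k=1$. Assume it up to $k$. The infimum defining $c(y_k)$ equals $t_k$ and is attained at $j=k$. So $c(y_k)\ge T+1$, and we may take $g_k:=-A_k(e_0+e_k)$. The new cut is
$$-1+A_k\bigl(b_k-\langle e_0+e_k,\cdot\rangle\bigr).$$
For $j\le k$ we have $A_j\ge\max(r_j,T)$, whence $0<b_j-t_j\le2/r_j$.

If $i\le k$ and $t_i\le t\le t_{i+1}$, then $t\le\sum_{j\le i}(b_j-t)^+$. Integrating over $[0,t_{k+1}]$ gives
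$$\frac{t_{k+1}^2}{2}\le\sum_{j\le k}\int_{t_j}^\infty(b_j-t)^+\,dt\le\frac{T^2}2.$$

Put $\mu_j:=(b_j-t_{k+1})^+$ and $y:=\sum_{j\le k}\mu_j(e_0+e_j)$. At $y$ the $j$-th cut is at most $-1$, with equality if $\mu_j>0$. Moreover $-y=\sum_j(\mu_j/A_j)g_j$ and $\sum_j\mu_j/A_j\le1$. Thus $-y\in\partial\varphi^k(y)$, that is, $y=y_{k+1}$. This completes the induction.

Strong convergence follows as in (8), and $c\ge T+1$ at the limit. □

## 6. Optimality among Diagonal Methods

Fix $x\in X$ and $\lambda>0$. At iteration $k$, a *diagonal method* chooses a point $y_k$, receives $f^k(y_k)$ and some $g_k\in\partial f^k(y_k)$, and proposes an estimate. Its points and estimates are arbitrary functions of the answers received. It *succeeds* on an approximation of $f$ if its estimates converge weakly to $\operatorname{prox}_{\lambda f}x$, whichever subgradients are returned. A *randomized* method is a diagonal method drawn at random, whose points and estimates against any fixed oracle are strongly measurable.

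We call $\{L_k\}$ *admissible* for $f$ if some diagonal method succeeds on every approximation of steepness $\{L_k\}$ of every translate $f(\cdot-b)$. The method may know $f$ and $\{L_k\}$, but not $b$.

The lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [13]. The difficulty is that it must resist forever, while the approximations converge to a translate of the prescribed $f$. Until Theorem 6.4 we assume that $f\ge0$ and $0\in\operatorname{dom}f$.

**Lemma 6.1.** *(i). If $d(f)<\infty$, the affine hull of $\operatorname{dom}f$ is a closed subspace of codimension $d(f)$.*

*(ii). If $d(f)=\infty$, then for every finite dimensional subspace $E$, every $L\ge1$ and every $\tau>0$, there is a unit vector $u$ with $\|\Pi_Eu\|\le\tau$ and $L\langle u,\cdot\rangle\le f+1$.*

*Proof.* (i). Let $z_0+\rho B_Y$ realize the defect. If some point of $\operatorname{dom}f$ were outside $z_0+Y$, its convex hull with this ball would contain a ball of smaller codimension. So the affine hull is $z_0+Y$, which equals $Y$ because it contains $0$.

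(ii). Put $D:=\{f\le f(0)+1\}$. The set $D+\tau^{-1}B_E$ is closed and convex, and contains $0$. We first show that it does not contain $L^{-1}B$.

Suppose that it does, and let $V$ be the linear span of $D$. Then $X=V+E$, so $\overline V$ has finite codimension. The space $V\cap E$ lies in the span $W$ of finitely many points of $D$. Their convex hull with $0$ contains a ball $w_0+rB_W$ with $r>0$. Every $v\in V$ with $\|v\|\le1/L$ can be written $v=y+w$, where $y\in D$, $w\in V\cap E$ and $\|w\|\le1/\tau$. Hence
$$\frac{w_0+r\tau v}{1+r\tau}=\frac{(w_0+r\tau w)+r\tau y}{1+r\tau}\in D.$$
Being closed, $D$ contains a ball of $\overline V$. This contradicts $d(f)=\infty$.

By separation, there is $g$ with $\|g\|>L$ and $\langle g,\cdot\rangle\le1$ on $D+\tau^{-1}B_E$. Put $u:=g/\|g\|$. Then $\|\Pi_Eu\|\le\tau$, and $L\langle u,\cdot\rangle\le1$ on $D$. If $y\in\operatorname{dom}f\setminus D$, then $y/(f(y)-f(0))\in D$ by convexity. So $L\langle u,y\rangle\le f(y)$ for such $y$. □

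This alternative is a form of the characterization of compactly epi-Lipschitzian convex sets by Borwein, Lucet and Mordukhovich [3].

The next construction hides a translation behind large values. Let
$$f_j(y):=\inf_z\{f(z)+j\|y-z\|\},\qquad j=1,2,\dots$$
These functions are convex and $j$-Lipschitz, and $0\le f_j\uparrow f$.

Fix $R>0$, an index $k_0$, and nondecreasing integers $J_k\to\infty$ with $1\le J_k\le L_k$. Put $m_k:=2RJ_k^2+1$. Given $L_k$-Lipschitz affine functions $\ell_k$, define for $k\ge k_0$

$$\psi^k:=\max\Bigl\{0,\ \max_{k_0\le i\le k}\ell_i,\ \max_{j\le J_k}(f_j-jR)\Bigr\},\qquad f_b^k:=\max\Bigl\{\psi^k,\ \Bigl(1-\frac1{J_k}\Bigr)f_{J_k}(\cdot-b)\Bigr\}. \tag{12}$$

For $k<k_0$ put $\psi^k:=f_b^k:=0$. Note that $\psi^k$ does not depend on $b$.

**Lemma 6.2.** *Let $\|b\|\le R$.*

*(i). $f_b^k$ is convex and $L_k$-Lipschitz. For $k\ge k_0$, it coincides with $\psi^k$ near every point where $\ell_k\ge m_k$.*

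*(ii). If $\ell_k\le f(\cdot-b)$ for all $k\ge k_0$, then $f_b^k$ increases to $f(\cdot-b)$.*

*Proof.* (i). The first assertion is clear. With $J:=J_k$ we have $f_J(\cdot-b)\le f_J+JR\le\psi^k+2JR$. Therefore
$$(1-1/J)f_J(\cdot-b)\le\psi^k-\psi^k/J+2JR.$$
The right side is at most $\psi^k$ on the open set $\{\psi^k>2RJ^2\}$.

(ii). We have $f_j-jR\le f_j(\cdot-b)\le f(\cdot-b)$. So the nondecreasing sequence $\{\psi^k\}$ stays below $f(\cdot-b)$. The other term in $f_b^k$ increases to $f(\cdot-b)$. □

**Theorem 6.3.** *Let $d:=d(f)$, and assume one of the following.*

*(a). $d=\infty$ and $\sum L_k^{-2}<\infty$. In this case put $Y:=X$.*

*(b). $0<d<\infty$ and $\liminf L_k^{d/k}>\beta_d$. In this case let $Y$ be the affine hull of $\operatorname{dom}f$.*

*Let a diagonal method, a vector $w\in Y$ and a real $\eta\in\,]0,1[$ be given. Then there exist $a$ with $\|a\|\le\eta$ and, for each $b$ in the segment $[a,a+w]$, convex $L_k$-Lipschitz functions $f_b^k\uparrow f(\cdot-b)$ with the following property. When least norm subgradients are returned, the method receives the same answers for all these $b$.*

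*In case (a), the same holds for a randomized method with probability at least $1-\eta$, the functions being nonrandom.*

*Proof.* Take $R:=\|w\|+1$, and run the method against the functions $\psi^k$, returning least norm subgradients. The point $y_k$ depends only on the $\ell_i$ with $i<k$, so $\ell_k$ may be chosen after $y_k$. By Lemma 6.2 and induction on $k$, it suffices to arrange that $\|a\|\le\eta$ and

$$\ell_k(y_k)\ge m_k,\qquad\ell_k\le f(\cdot-b)\qquad(k\ge k_0,\ b\in[a,a+w]). \tag{13}$$

*Case (a).* Let $J_k\to\infty$ so slowly that $\alpha_k:=(m_k+3)/L_k$ is square summable. Choose $k_0$ with $2\sum_{k\ge k_0}\alpha_k^2\le\eta^2$. By Lemma 6.1 (ii), we can choose successively unit vectors $u_k$, $k\ge k_0$, such that
$$L_k\langle u_k,\cdot\rangle\le f+1,\qquad L_k|\langle u_k,y_k\rangle|\le1,\qquad L_k|\langle u_k,w\rangle|\le1,$$
and $|\langle u_k,u_i\rangle|\le2^{-k-i-1}$ for $k_0\le i<k$. Put
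$$\ell_k:=L_k\langle u_k,\cdot\rangle+m_k+1.$$
The first inequality of (13) holds.

The Gram operator $\Gamma$ of the $u_k$ satisfies $\|\Gamma-I\|\le1/2$ on $\ell^2$. Put $\zeta:=\Gamma^{-1}\alpha$ and $a:=-\sum_{k\ge k_0}\zeta_ku_k$. Then $\langle u_k,a\rangle=-\alpha_k$ and $\|a\|^2=\langle\alpha,\Gamma^{-1}\alpha\rangle\le\eta^2$. For $b\in[a,a+w]$ we have $L_k\langle u_k,b\rangle\le-m_k-2$, and so
$$f(y-b)\ge L_k\langle u_k,y-b\rangle-1\ge\ell_k(y)\quad\text{for all } y.$$
This proves (13).

For a randomized method, suppose that nonrandom $u_i$, $i<k$, have been chosen. The law of $y_k$ is tight. So there are a finite dimensional subspace $E$ and a real $R'>0$ such that
$$\|y_k\|\le R'\quad\text{and}\quad\operatorname{dist}(y_k,E)\le\frac1{2L_k}$$
with probability at least $1-\eta2^{-k}$. Replace the requirement on $\langle u_k,y_k\rangle$ by $\|\Pi_Eu_k\|\le1/(2R'L_k)$. Then $u_k$ is nonrandom, and $L_k|\langle u_k,y_k\rangle|\le1$ on the above event. A union bound finishes the argument.

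*Case (b).* Choose $\beta$ with $\beta_d<\beta<\liminf L_k^{d/k}$. By Lemma 3.1, there is $n$ such that $\theta:=\nu_n/3\ge\beta^{-n/d}$. Take $J_k:=\min(k,\lfloor L_k\rfloor)$. As $m_k=O(k^2)$, we can choose $k_0$ such that
$$L_k\,\eta\,\theta\,\beta^{-k/d}\ge m_k\qquad(k\ge k_0).$$

Put $W:=Y^\perp$. We use
$$\ell_k:=L_k\langle u_k,\cdot-y_k\rangle+m_k,$$
with unit vectors $u_k\in W$. We choose these vectors $n$ at a time, together with nested balls $D_i:=a_i+\eta\theta^iB_W$, starting from $a_0:=0$.

Consider the indices $k_0+in\le k<k_0+(i+1)n$. The earlier choices being fixed, the points $\Pi_Wy_k$ are functions of the preceding $u_j$ of this group. After rescaling $D_i$, they form a cutting strategy of length $n$. Since $2\theta<\nu_n$, the $u_k$ can be chosen so that
$$D_i\cap\bigcap_k\{z:\langle u_k,z-y_k\rangle\le0\}$$
contains a ball $a_{i+1}+2\eta\theta^{i+1}B_W$. This defines $D_{i+1}$.

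Let $a$ be the common point of the $D_i$. Then $\|a\|\le\eta$. For $k$ in the $i$-th group, the ball $a+\eta\theta^{i+1}B_W$ lies in the $k$-th half-space. Hence
$$\langle u_k,a-y_k\rangle\le-\eta\theta^{i+1}\le-\eta\theta\beta^{-k/d}\le-m_k/L_k.$$
Thus $\ell_k\le0$ on $a+Y$. For $b\in[a,a+w]$, the function $f(\cdot-b)$ is nonnegative and its domain lies in $a+Y$. This proves (13). □

We can now state the main result.

**Theorem 6.4.** *Let $f\in\Gamma_0(X)$ be bounded below, let $d:=d(f)$, and let $1\le L_1\le L_2\le\cdots$.*

*(i). If $d=0$, then $\{L_k\}$ is admissible for $f$.*

*(ii). Let $0<d<\infty$. If $\limsup L_k^{d/k}<\beta_d$, then $\{L_k\}$ is admissible. If $\liminf L_k^{d/k}>\beta_d$ and $f$ is not constant on the affine hull of its domain, then it is not admissible.*

*(iii). Let $d=\infty$. Then $\{L_k\}$ is admissible if and only if $\sum L_k^{-2}=\infty$. If the series converges, the infimum of the success probability of any randomized method, over the same class of approximations, is zero.*

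*The positive statements hold with strong convergence. The negative statements hold even for increasing $L_k$-Lipschitz approximations.*

*Proof.* The positive statements follow from Theorem 5.1 with $\lambda_n=\lambda$, the estimate being the latest $x_n$. In (ii) we use the plane rule with $s$ large. Its subspace $Y$ is the same for all translates.

For the negative statements, a translation and the addition of a constant reduce to the case $f\ge0$, $0\in\operatorname{dom}f$. Let $Y$ be as in Theorem 6.3. The map
$$\pi(b):=\operatorname{prox}_{\lambda f(\cdot-b)}x=b+\operatorname{prox}_{\lambda f}(x-b)$$
is continuous.

Suppose that $\pi$ has a constant value $\bar y$ on $Y$. Then $\bar y\in\operatorname{dom}f\subset Y$, and $(x-\bar y)/\lambda\in\partial f(\bar y-b)$ for all $b\in Y$. So $f$ is finite and affine on $Y$, and it is constant there because $f\ge0$. This is excluded in (ii), and it would give $d=0$ in (iii).

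Hence $\pi(w)\ne\pi(0)$ for some $w\in Y$. For small $\eta$, the point $a$ of Theorem 6.3 satisfies $\pi(a+w)\ne\pi(a)$. The method produces the same estimates for these two translates, so it fails on one of them.

Finally, consider a randomized method in case (iii). By continuity, $\pi$ takes infinitely many values on $[a,a+w]$. Choose $N$ points of this segment with distinct images. On the event where the runs coincide, at most one of the $N$ runs succeeds. So one of the success probabilities is at most $\eta+1/N$, which is arbitrarily small. □

**Remark 6.5.** The obstruction also concerns minimization itself. Suppose that $\operatorname{Argmin}f$ is nonempty and bounded, and that $Y\ne\{0\}$ in Theorem 6.3. Take $\|w\|$ larger than the diameter of $\operatorname{Argmin}f$. The method then cannot distinguish two problems which have no common minimizer.

**Remark 6.6.** The pointwise convergence (1) cannot be dropped, even when $d=0$. Let $\dim X=\infty$, let $f\ge0$ be finite and nonconstant, and let $L_k\to\infty$. Choose $J_k$ so that $m_k/L_k\to0$. In (12), keep only the last of the affine functions, and take
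$$\ell_k:=L_k\langle u_k,\cdot\rangle+m_k,$$
where $\{u_k\}$ is orthonormal and $u_k\perp y_k$. Lemma 6.2 (i) remains true, so the answers are the same for all $\|b\|\le R$.

Yet $f_b^k$ Mosco converges to $f(\cdot-b)$. Indeed, (2) follows from the increasing minorants $(1-1/J_k)f_{J_k}(\cdot-b)$. For any $z$, the points $z_k:=z-\ell_k(z)u_k/L_k$ tend to $z$ and satisfy $f_b^k(z_k)\le f(z_k-b)\to f(z-b)$. So, under Mosco convergence alone, every deterministic method fails for every unbounded steepness.

**Remark 6.7.** The lower bounds concern approximations given as black boxes. They do not apply to a method which can evaluate the objective and the constraints in (11) separately. We have not determined the value of $\beta_d$ for $d\ge2$, nor the cases of Theorem 6.4 (ii) in which $\liminf L_k^{d/k}\le\beta_d\le\limsup L_k^{d/k}$.
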